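# Fejér Extrapolation and a Short Proof of the Minimax Law for Multiscale Tree Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p\ge1$ and $d>2p$. Two laws $P,Q$ on the leaves of the $d$-dimensional dyadic tree of depth $J$ are each sampled $N$ times, and the quantity to be estimated is

$$\mathfrak T_{p,J}(P,Q)=\sum_{j=1}^J2^{-pj}\|P_j-Q_j\|_1,\qquad 2^{dJ}\asymp N\log N .$$

The multiscale theorem of the manuscript *Critical-Grid Debiasing and Transport Certificates for Supercritical Minimax Wasserstein Distance Estimation* states that the minimax risk has order $2^{-pJ}$ for this functional and order $2^{-J}$ for its $p$-th root. Both halves of its proof import the large-alphabet $L_1$ theory of Jiao, Han and Weissman. We prove the theorem directly.

The estimator is one explicit linear combination of $O(\log N)$ ordinary plug-in values, computed at different sample sizes. It works because the plug-in bias is exactly a mixture of geometric sequences in the sample size, which the Fejér kernel damps. The same kernel, evaluated on two interlaced grids, supplies the priors for the lower bound. No approximation theorem is used. The corresponding conjecture for the Euclidean distance $W_p$ is not settled here.

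## 1 Setting, scales, and aim

Let $\mathcal X$ be a finite set with nested partitions $\mathcal A_1,\dots,\mathcal A_J$, each refining the previous one. For a law $P$ on $\mathcal X$, let $P_j=(P(B))_{B\in\mathcal A_j}$. For $p\ge1$ put

$$\mathfrak T_{p,J}(P,Q):=\sum_{j=1}^J2^{-pj}\|P_j-Q_j\|_1,\qquad \mathfrak W_{p,J}:=\mathfrak T_{p,J}^{1/p},\qquad h:=2^{-J}.$$

In the *complete dyadic tree*, $\mathcal X$ is the set of dyadic cubes of side $2^{-J}$ in $[0,1]^d$, and $\mathcal A_j$ groups them by their ancestor of side $2^{-j}$.

The data are independent samples

$$X_1,\dots,X_N\overset{\text{i.i.d.}}{\sim}P,\qquad Y_1,\dots,Y_N\overset{\text{i.i.d.}}{\sim}Q,\qquad N\ge2 .$$

We write $\widehat P^{(n)},\widehat Q^{(n)}$ for the empirical laws of the first $n$ observations in each sample, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

The tree functional is a model for a logarithmic gap in Wasserstein estimation. On $[0,1]^d$ with $d>2p$, the plug-in estimator of $W_p$ has error $O(N^{-1/d})$ [4], while the minimax lower bound is $(N\log N)^{-1/d}$ [10]. The gap is still present in the recent bounds of [9]. The manuscript [3] conjectures that the lower bound is sharp, and proves the analogous statement for $\mathfrak W_{p,J}$ in its Theorem 7.1 and Corollary 7.2. Our aim is a short and complete proof of these two results.

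The argument in [3] separates large levels from small ones and applies the $L_1$ estimator of Jiao, Han and Weissman [7] on the large levels. The difficulty lies in that estimator. It Poissonizes and splits the sample, then classifies each letter into a regime. It approximates $|x-y|$ by a bivariate polynomial near the origin, and by a best polynomial on a data-dependent interval near the diagonal. Unbiased estimators of these polynomials must then be built and their variances controlled. The lower bound in [3] is also quoted from [7]. Valiant and Valiant [13] had earlier obtained the $L_1$ rate in a restricted range of sample sizes, and Hao and Li [5] treat properties of several distributions by Bessel smoothing.

Here the polynomial acts on the sample size, and $|x-y|$ is never approximated. The upper bound then needs no Poissonization, no pilot sample, and no classification of letters or levels.

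### 1.1 What is proved below

The argument has four parts.

(i) The bias of the empirical $L_1$ distance at sample size $n$ equals $\int_0^1x^{n-1}\rho(x)\,dx$, for an explicit $\rho\ge0$ that does not depend on $n$ (Lemma 2.1).

(ii) On $M$ letters, and for $1\le K\le N$, a combination of $K$ plug-in values has bias at most $3\sqrt{M/(NK)}$ and standard deviation at most $9^K/\sqrt N$ (Theorem 3.1).

(iii) When $M\asymp N\log N$, the $L_1$ distance has minimax risk bounded below by a constant, even if $Q$ is obtained from $P$ by exchanging known pairs of letters (Theorem 4.2).

(iv) The tree law follows (Theorem 5.1). If $d>2p$, $|\mathcal A_j|\lesssim2^{dj}$ and $2^{dJ}\lesssim N\log N$, then $\mathfrak T_{p,J}$ and $\mathfrak W_{p,J}$ can be estimated with errors $O(h^p)$ and $O(h)$. These orders are optimal on the complete dyadic tree with $2^{dJ}\asymp N\log N$.

Beyond elementary probability, the only result quoted in the proofs is the Efron–Stein inequality [1, Theorem 3.1], in the following form. If $Z$ is a function of $k$ independent variables, and changing any one of them changes $Z$ by at most $\delta$, then $\operatorname{Var}Z\le k\delta^2/2$.

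### 1.2 Origin of the ingredients

Combining one statistic across several sample sizes is the generalized jackknife [11]; see [6] for a modern analysis. A conditional criterion of this kind, which assumes a bias expansion in powers of $1/n$, is stated in [3, Theorem 21.2]. Our weights do not cancel such an expansion. They damp a mixture of exponentials, in the spirit of the Chebyshev estimator of support size of Wu and Yang [15]. The Fourier formula in Lemma 2.1 is the classical spectral representation of a random walk [8].

The lower bound follows the method of two fuzzy hypotheses [12] in the moment-matching form of [14, 15]. The comparison of Poisson mixtures and the use of priors on $\{0\}\cup[1,\Lambda]$ come from those papers. Explicit priors at Chebyshev nodes appear in [2], and the embedding by sibling leaves is taken from [3].

The contribution here is the use of the exact bias formula to make extrapolated plug-in values rate-optimal, together with a short Fejér construction of the priors.

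## 2 Exact bias of the empirical plug-in

We begin with a single letter, of mass $r$ under $P$ and mass $s$ under $Q$.

**Lemma 2.1 (Geometric mixture formula).** *Let $r,s\in[0,1]$, and let $S_n$ be the difference of independent $\mathrm{Bin}(n,r)$ and $\mathrm{Bin}(n,s)$ variables. There is a function $\rho_{r,s}$ on $[0,1)$ such that, for every $n\ge1$,*

$$\frac{\mathbb E|S_n|}{n}-|r-s|=\int_0^1x^{n-1}\rho_{r,s}(x)\,dx,\qquad 0\le\rho_{r,s}(x)\le\frac2\pi\sqrt{\frac r{1-x}} .$$

*Proof.* Realize $S_n$ as a random walk whose steps equal $+1$ with probability $\alpha=r(1-s)$, equal $-1$ with probability $\beta=s(1-r)$, and vanish otherwise. If $\alpha\beta=0$, the walk has constant sign and we take $\rho_{r,s}=0$. Assume $\alpha\beta>0$ and set $g_n=\mathbb E|S_n|/n$. By the law of large numbers, $g_n\to|r-s|$.

The walk cannot jump over zero, so, with $\operatorname{sgn}0=0$,

$$|S_n|=\operatorname{sgn}(S_{n+1})\,S_n+\mathbf 1\{S_{n+1}=0,\ |S_n|=1\}.$$

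Since the steps are exchangeable, the first term has mean $\frac n{n+1}\mathbb E|S_{n+1}|$. Hence

$$n(g_n-g_{n+1})=\beta\,\mathbb P(S_n=1)+\alpha\,\mathbb P(S_n=-1).\tag{2.1}$$

Evaluating the generating function of $S_n$ at $\sqrt{\beta/\alpha}\,e^{i\theta}$ gives

$$\sum_k\mathbb P(S_n=k)(\beta/\alpha)^{k/2}e^{ik\theta}=x(\theta)^n,\qquad x(\theta):=1-\alpha-\beta+2\sqrt{\alpha\beta}\cos\theta .$$

Insert the Fourier coefficients of orders $\pm1$ into (2.1) and integrate by parts:

$$g_n-g_{n+1}=\frac{2\sqrt{\alpha\beta}}{\pi n}\int_0^\pi x(\theta)^n\cos\theta\,d\theta=\frac{2\sqrt{\alpha\beta}}{\pi}\int_0^\pi x(\theta)^{n-1}\sin\theta\,|x'(\theta)|\,d\theta .\tag{2.2}$$

On $[0,\pi]$ the function $x(\theta)$ decreases strictly from $1-(\sqrt\alpha-\sqrt\beta)^2$ to $1-(\sqrt\alpha+\sqrt\beta)^2$. Its values lie in $[0,1]$, because $\sqrt\alpha+\sqrt\beta\le1$ by Cauchy–Schwarz. Sum (2.2) over $n,n+1,\dots$ by monotone convergence and change variables. This gives the asserted identity, with

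$$\rho_{r,s}(x(\theta))=\frac{2\sqrt{\alpha\beta}\,\sin\theta}{\pi\,(1-x(\theta))}\qquad(0<\theta<\pi)$$

and $\rho_{r,s}=0$ elsewhere. The bound follows from $\alpha\le r$ and

$$1-x(\theta)=(\sqrt\alpha-\sqrt\beta\cos\theta)^2+\beta\sin^2\theta\ \ge\ \beta\sin^2\theta .\qquad\square$$

## 3 Fejér extrapolation in the sample size

In Lemma 2.1, the plug-in with $N$ observations has the weight $x^{N-1}$, which is concentrated on $1-x\lesssim1/N$. Combining $K$ sample sizes shrinks this window to $1-x\lesssim1/(NK)$.

### 3.1 The kernel

For an integer $K\ge1$, consider the normalized Fejér kernel

$$f(\varphi):=\Big|\frac1K\sum_{k=0}^{K-1}e^{2ik\varphi}\Big|^2=\Big(\frac{\sin K\varphi}{K\sin\varphi}\Big)^2 .$$

It is an even trigonometric polynomial in $2\varphi$, of degree $K-1$ and with constant term $1/K$. Moreover

$$0\le f\le f(0)=1,\qquad K^2f(\varphi)\sin^2\varphi\le1 .\tag{3.1}$$

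Recall that $\sin K\varphi/\sin\varphi=U_{K-1}(\cos\varphi)$, where $U_0=1$, $U_1=2t$ and $U_{k+1}=2tU_k-U_{k-1}$. By induction, $U_k$ has degree $k$, has the parity of $k$, and has coefficients whose absolute values sum to at most $3^k$. Therefore $f(\varphi)=F(\cos^2\varphi)$ for a polynomial

$$F(y)=\sum_{k=1}^Kc_ky^{k-1},\qquad\sum_{k=1}^Kc_k=1,\qquad\sum_{k=1}^K|c_k|\le\frac{9^{K-1}}{K^2}.\tag{3.2}$$

These coefficients are the extrapolation weights.

### 3.2 The estimator

**Theorem 3.1 (Extrapolated $L_1$ bound).** *Let $P,Q$ be laws on $M$ letters, let $1\le K\le N$, and put $m=\lfloor N/K\rfloor$. The estimator*

$$\widehat L_K:=\sum_{k=1}^Kc_k\,\big\|\widehat P^{(km)}-\widehat Q^{(km)}\big\|_1$$

*satisfies*

$$\Big\|\widehat L_K-\|P-Q\|_1\Big\|_{L^2}\le3\sqrt{\frac M{NK}}+\frac{9^K}{\sqrt N}.$$

*Proof.* Let $\rho=\sum_z\rho_{P(z),Q(z)}$, the sum running over all letters. Since $\sum_z\sqrt{P(z)}\le\sqrt M$ and $1-x^m\le m(1-x)$, Lemma 2.1 gives

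$$0\le\rho(x)\le\frac2\pi\sqrt{\frac{Mm}{1-x^m}} .$$

By the same lemma and $\sum_kc_k=1$, the bias is

$$\mathbb E\widehat L_K-\|P-Q\|_1=\int_0^1\sum_{k=1}^Kc_kx^{km-1}\rho(x)\,dx=\int_0^1x^{m-1}F(x^m)\rho(x)\,dx\ \ge\ 0 .$$

Insert the bound on $\rho$ and substitute $x^m=\cos^2\varphi$. Using $\int_0^{\pi/2}f=\pi/(2K)$ and $m\ge N/(2K)$, we find that the bias is at most

$$\frac4\pi\sqrt{\frac Mm}\int_0^{\pi/2}f(\varphi)\cos\varphi\,d\varphi\ \le\ \frac2K\sqrt{\frac Mm}\ \le\ 3\sqrt{\frac M{NK}} .$$

Changing one of the $2n$ observations in $\|\widehat P^{(n)}-\widehat Q^{(n)}\|_1$ changes its value by at most $2/n$. By Efron–Stein its standard deviation is at most $2/\sqrt n$. The triangle inequality in $L^2$ and (3.2) now give

$$\sqrt{\operatorname{Var}\widehat L_K}\le\frac{9^{K-1}}{K^2}\cdot\frac2{\sqrt m}\le\frac{9^K}{\sqrt N}.\qquad\square$$

The next corollary is not needed for the tree law. It recovers the total-variation skeleton principle [3, Theorem 5.1], again without [7].

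**Corollary 3.2 (Weighted sums of total variations).** *Fix $\gamma\in(0,1)$. Let*

$$T(P,Q)=\sum_\ell\lambda_\ell\,\mathrm{TV}\big((\pi_\ell)_\#P,(\sigma_\ell)_\#Q\big)$$

*be a finite sum, where $\lambda_\ell>0$ and $\pi_\ell,\sigma_\ell$ are given measurable maps from the sample space to $\{1,\dots,M_\ell\}$. Put $\varepsilon_\ell=\sqrt{M_\ell/(N\log N)}$ if $M_\ell\ge N^\gamma$, and $\varepsilon_\ell=\sqrt{M_\ell/N}$ otherwise. Then some estimator satisfies $\|\widehat T-T(P,Q)\|_{L^2}\lesssim_\gamma\sum_\ell\lambda_\ell\varepsilon_\ell$ for all $P,Q$.*

*Proof.* Apply Theorem 3.1 to each pair of mapped samples and add the errors. Take $K=1$ if $M_\ell<N^\gamma$. Otherwise take $K=\lceil(\gamma/5)\log N\rceil$, for which $9^K\le9N^{0.44\gamma}\lesssim_\gamma\sqrt{M_\ell/\log N}$. $\square$

## 4 Fejér priors and the critical lower bound

### 4.1 Two interlaced grids

**Lemma 4.1 (Explicit moment matching).** *For every $K\ge1$ there are random variables $V^{(0)},V^{(1)}$ with values in $\{0\}\cup[1,4K^2]$ whose first $K$ moments agree, whose common mean is at most $12$, and which satisfy*

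$$\mathbb P(V^{(0)}=0)\ge\tfrac13,\qquad\mathbb P(V^{(1)}=0)=0 .$$

*Proof.* For $\nu\in\{0,1\}$ let

$$\Phi_\nu=\Big\{\frac{(2j+\nu)\pi}{6K}:\ 0\le j<3K\Big\}.$$

We have $\sum_{\varphi\in\Phi_\nu}e^{2ik\varphi}=0$ for $0<|k|<3K$. Hence a trigonometric polynomial in $2\varphi$ of degree less than $3K$ has the same sum over both grids, namely $3K$ times its constant term. This applies to $f$, whose sum is $3$, and to $f^2\sin^{2\ell}\varphi$ for $0\le\ell\le K$. In particular $Z=\sum_{\Phi_\nu}f^2$ does not depend on $\nu$, and $1\le Z\le3$ by (3.1).

Draw $\varphi\in\Phi_\nu$ with probability $f(\varphi)^2/Z$ and put $V^{(\nu)}=4K^2\sin^2\varphi$. The first $K$ moments agree, and (3.1) gives $\mathbb EV^{(\nu)}\le4\sum_{\Phi_\nu}f=12$. The value $0$ arises only from $\varphi=0$, which belongs to $\Phi_0$ alone and has probability $1/Z\ge1/3$. At every other grid point, concavity gives $\sin\varphi\ge\sin\frac\pi{6K}\ge\frac1{2K}$, so $V^{(\nu)}\ge1$. $\square$

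### 4.2 Paired alphabets

Consider the alphabet $\{o,u_1,u_1',\dots,u_M,u_M'\}$. Let $\sigma$ fix $o$ and exchange $u_i$ with $u_i'$ for every $i$.

**Theorem 4.2 (Constant risk on a critical paired alphabet).** *Fix $q\ge1$ and $0<a\le b$, and suppose that $aN\log N\le M\le bN\log N$. Put $\Psi(P)=\|P-\sigma_\#P\|_1^{1/q}$. Every estimator $\widehat\Psi$ based on $N$ observations from $P$ and $N$ observations from $Q=\sigma_\#P$ satisfies*

$$\sup_P\mathbb E|\widehat\Psi-\Psi(P)|\ge c_{a,b,q}>0 .$$

*Proof.* All limits below are as $N\to\infty$, uniformly over the allowed $M$. Set

$$K=\lceil2\log_2N\rceil,\qquad\tau=\frac1{64K},\qquad R=\frac{4N}\tau .$$

Under hypothesis $\nu\in\{0,1\}$, draw independent copies $V_1,\dots,V_M$ of $V^{(\nu)}$, and let $P$ be the normalization of the measure

$$\mu(o)=R,\qquad\mu(u_i)=V_i,\qquad\mu(u_i')=1 .$$

*The values of $\Psi$ are separated.* Put $w=1+R/M$, so that $1\le w\le C_a$. Then

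$$\|P-\sigma_\#P\|_1=\frac{2M^{-1}\sum_i|V_i-1|}{w+M^{-1}\sum_iV_i}.$$

Both averages have variance at most $16K^4/M\to0$. Hence, under hypothesis $\nu$, we have $\Psi(P)-\psi_\nu\to0$ in probability, where

$$\psi_\nu^q:=\frac{2\,\mathbb E|V^{(\nu)}-1|}{w+\mathbb EV^{(\nu)}}\in[0,2].$$

For $v\in\{0\}\cup[1,\infty)$ we have $|v-1|=v-1+2\cdot\mathbf 1\{v=0\}$. Lemma 4.1 therefore gives $\psi_0^q-\psi_1^q\ge4/(3C_a+36)$. The derivative of $t^{1/q}$ is at least $1/(2q)$ on $(0,2]$, so $\psi_0-\psi_1\ge\delta$ for some $\delta=\delta(a,q)>0$.

*The laws of the data are close.* Suppose first that, given $\mu$, we observe independent counts $N_z\sim\mathrm{Poi}(\tau\mu(z))$, one for each letter $z$. Under either hypothesis the counts remain independent after averaging over $\mu$. Only the $M$ counts $N_{u_i}$ have a law that depends on $\nu$. Expanding the exponential, this law is

$$\pi_\nu(k)=\sum_{\ell\ge k}(-1)^{\ell-k}\binom\ell k\frac{\mathbb E(\tau V^{(\nu)})^\ell}{\ell!}.$$

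The terms with $\ell\le K$ do not depend on $\nu$, and $0\le\tau V^{(\nu)}\le K/16$. Using $\ell!\ge(\ell/e)^\ell$, we obtain

$$\sum_k|\pi_0(k)-\pi_1(k)|\le\sum_{\ell>K}\frac{(K/8)^\ell}{\ell!}\le\sum_{\ell>K}\Big(\frac e8\Big)^\ell\le2^{-K}\le N^{-2}.$$

Thus the two laws of the count vector are within $M/N^2$ in total variation.

The actual data can be generated from the counts. List each letter $z$ exactly $N_z$ times, in uniformly random order. Given $\mu$ and the length of the list, the entries are i.i.d. with law $P$. Use the first $N$ entries as the sample from $P$, and apply $\sigma$ to the next $N$ to obtain the sample from $Q$. If the list is too short, output fixed data. Since $N_o\sim\mathrm{Poi}(4N)$, Chebyshev's inequality bounds the probability of this event by $1/N$. The marginal laws $\mathbb P_0,\mathbb P_1$ of the actual data therefore satisfy

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac M{N^2}+\frac2N\longrightarrow0 .$$

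*Conclusion.* With $t=(\psi_0+\psi_1)/2$, every estimator satisfies

$$\mathbb P_0(\widehat\Psi\le t)+\mathbb P_1(\widehat\Psi>t)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1).$$

So, under one of the two hypotheses, $|\widehat\Psi-\psi_\nu|\ge\delta/2$ with probability at least $1/2-o(1)$. Under that hypothesis $|\widehat\Psi-\Psi(P)|\ge\delta/4$ also holds with probability at least $1/2-o(1)$. The maximal risk is therefore at least $\delta/10$ once $N\ge N_0(a,b,q)$.

Only finitely many pairs $(N,M)$ have $N<N_0$. For each of them the minimax risk is positive, because two fully supported laws with different values of $\Psi$ cannot be distinguished without error. $\square$

## 5 The multiscale tree law

Given $p\ge1$ and $d>2p$, set

$$\kappa=\frac13\Big(\frac12-\frac pd\Big),\qquad K=\lceil\kappa\log N\rceil,\qquad m=\lfloor N/K\rfloor .$$

Then $1\le K\le N$. With the weights (3.2), define

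$$\widehat{\mathfrak T}:=\sum_{k=1}^Kc_k\,\mathfrak T_{p,J}\big(\widehat P^{(km)},\widehat Q^{(km)}\big),\qquad\widehat{\mathfrak W}:=(\widehat{\mathfrak T})_+^{1/p}.$$

**Theorem 5.1 (Minimax law for tree transport).** *Let $p\ge1$, $d>2p$, $J\ge1$ and $h=2^{-J}$, and fix positive constants $A,a,b$.*

(a) *Suppose that $|\mathcal A_j|\le A2^{dj}$ for $1\le j\le J$, and that $2^{dJ}\le bN\log N$. Then, for all laws $P,Q$ on $\mathcal X$,*

$$\big\|\widehat{\mathfrak T}-\mathfrak T_{p,J}(P,Q)\big\|_{L^2}\le Ch^p,\qquad\big\|\widehat{\mathfrak W}-\mathfrak W_{p,J}(P,Q)\big\|_{L^2}\le Ch,$$

*where $C$ depends only on $A,b,d,p$. In particular, the same bounds hold for the mean absolute errors.*

(b) *On the complete dyadic tree with $aN\log N\le2^{dJ}\le bN\log N$,*

$$\inf_{\widetilde T}\sup_{P,Q}\mathbb E\big|\widetilde T-\mathfrak T_{p,J}(P,Q)\big|\asymp h^p,\qquad\inf_{\widetilde W}\sup_{P,Q}\mathbb E\big|\widetilde W-\mathfrak W_{p,J}(P,Q)\big|\asymp h,$$

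*with constants depending only on $a,b,d,p$.*

*Proof.* (a) By linearity, $\widehat{\mathfrak T}=\sum_j2^{-pj}\widehat L_{K,j}$, where $\widehat L_{K,j}$ is the estimator of Theorem 3.1 on the alphabet $\mathcal A_j$. Since $\sum_j2^{-pj}\le1$,

$$\big\|\widehat{\mathfrak T}-\mathfrak T_{p,J}(P,Q)\big\|_{L^2}\le3\sqrt{\frac A{\kappa N\log N}}\ \sum_{j=1}^J2^{(d/2-p)j}+\frac{9^K}{\sqrt N}.$$

The geometric sum is $O(h^{p-d/2})$ because $d>2p$, and $(N\log N)^{-1}\le bh^d$. So the first term is $O(h^p)$. For the second term, $\log9<3$ gives

$$\frac{9^K}{\sqrt N}\le9N^{-p/d-(3-\log9)\kappa}\lesssim_{d,p}(N\log N)^{-p/d}\le b^{p/d}h^p .$$

This proves the first bound. The second follows from Jensen's inequality and $|u_+^{1/p}-t^{1/p}|\le|u-t|^{1/p}$, valid for $u\in\mathbb R$ and $t\ge0$.

(b) The upper bounds are part (a) with $A=1$. For the lower bounds, choose two children $u_i,u_i'$ of each of the $M=2^{d(J-1)}$ cubes of level $J-1$, and let $o$ be any other leaf. Such a leaf exists because $d\ge3$. Let $P$ be supported on these leaves and let $Q=\sigma_\#P$. As $\sigma$ only exchanges siblings, $P_j=Q_j$ for $j<J$. Hence

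$$\mathfrak T_{p,J}(P,Q)=h^p\|P-Q\|_1,\qquad\mathfrak W_{p,J}(P,Q)=h\|P-Q\|_1^{1/p}.$$

Since $2^{-d}aN\log N\le M\le bN\log N$, Theorem 4.2 with $q=1$ and with $q=p$ gives the two lower bounds. $\square$

Part (a) with $b=1/A$ contains [3, Theorem 7.1], and part (b) is [3, Corollary 7.2].

*Remark 5.2 (The Euclidean problem).* The upper bound uses that $\mathfrak T_{p,J}$ is a weighted sum of terms $|P(B)-Q(B)|$, each covered by Lemma 2.1. We have no comparable bias formula for the Euclidean cost $W_p^p$. The argument therefore does not decide [3, Conjecture 26.4], the unrestricted rate $(N\log N)^{-1/d}$ for $W_p$.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[2] C. L. Canonne, I. Diakonikolas, D. M. Kane, and S. Liu. Near-optimal bounds for testing histogram distributions. *arXiv:2207.06596*, 2022.

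[3] *Critical-Grid Debiasing and Transport Certificates for Supercritical Minimax Wasserstein Distance Estimation.* Manuscript, April 2026.

[4] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

[5] Y. Hao and P. Li. Bessel smoothing and multi-distribution property estimation. *Conference on Learning Theory*, PMLR 125:1817–1876, 2020.

[6] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *arXiv:1709.06183*, 2017.

[7] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10):6672–6706, 2018.

[8] S. Karlin and J. McGregor. Random walks. *Illinois Journal of Mathematics*, 3:66–81, 1959.

[9] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. *arXiv:2611.37713*, 2026.

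[10] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4):2663–2688, 2022.

[11] W. R. Schucany, H. L. Gray, and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 66:524–533, 1971.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[13] G. Valiant and P. Valiant. The power of linear estimators. *IEEE Symposium on Foundations of Computer Science*, 403–412, 2011.

[14] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

[15] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.
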